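# Fair Representations of Scalar Gaussian Data near Perfect Statistical Parity: The Exact Utility Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the utility of a fair representation vanishes as its statistical parity constraint is tightened. An agent observes only the data $X$ and releases $Y$. It maximizes the information $I(Y;T)$ about a task $T$, subject to a parity constraint $I(Y;S)\le\epsilon$ on a sensitive attribute $S$ and a rate constraint $I(Y;X)\le r$. When the channel from $X$ to $S$ is invertible, perfect parity is known to give zero utility, and on finite alphabets the utility is at most linear in $\epsilon$.

We show that Gaussian variables behave differently. Let $S$, $X$ and $T$ be scalar and jointly Gaussian, and let the squared correlations of $X$ with $S$ and with $T$ be $0<\alpha<\beta<1$. For every fixed $r>0$, as $\epsilon\to0$, the optimal utility is $\epsilon^\gamma$ up to powers of $\ln(1/\epsilon)$, where
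$$\gamma=\frac{\operatorname{artanh}\big((1-\beta)/\sqrt{1-\alpha^2}\big)}{\operatorname{artanh}\big((1-\alpha)/\sqrt{1-\alpha^2}\big)}<1 .$$
A single bit, biased by a dilated Hermite function, attains this exponent. The converse holds for every output alphabet and every rate.

For the same model, we find the optimal utility to first order when $r\to0$ and $\epsilon\ge r^{1+o(1)}$. In this regime, a fraction $(\beta-\alpha)/(1-\alpha)$ of the rate becomes utility even if $\epsilon/r\to0$.

## I. Introduction

In this paper, we consider an agent who holds data $X$ and wants to release a representation $Y$ that helps with a task $T$. The data is also correlated with a sensitive attribute $S$. For example, $X$ could be a test score, $T$ later job performance, and $S$ family income. The agent knows the joint distribution but sees only the score.

Zamani, Changizi, Thobaben and Skoglund [1] maximize $I(Y;T)$ under the constraints $I(Y;S)\le\epsilon$ and $I(Y;X)\le r$. They motivate the choice $\epsilon>0$ by [1, Example 1]: if $Y$ is produced from $X$ alone and the leakage matrix $P_{S|X}$ is invertible, then $\epsilon=0$ forces zero utility. They also note that their framework extends to continuous random variables (RVs) [1, Remark 4].

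The basic continuous instance of that example is Gaussian, since Gaussian smoothing is injective. We ask: *how much utility does a small leakage recover in this instance?*

Finite alphabets and additive Gaussian noise both suggest an answer of order $\epsilon$ (see Example 1 below). However, Gaussian smoothing has no bounded inverse, so some features of $X$ are nearly invisible to $S$. We show that when $X$ is more correlated with $T$ than with $S$, the answer is a fractional power of $\epsilon$, and we determine the power.

### A. Prior work on fairness mechanism design

Fair representations were introduced in [2], and their trade-off with compression was formulated through mutual information in [3]. In [4], bounds under perfect parity are derived from functional representation lemmas, and [1] extends them to bounded parity. These designs read $S$ and $T$, and the upper bounds involve discrete entropies of $T$. They therefore do not apply to our question.

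The rate-constrained problem for an encoder that sees only $X$ was posed in [5], and its perfect privacy case is studied further in [6]. Without the parity constraint it is the information bottleneck, for which additive Gaussian noise is optimal on Gaussian data [7].

### B. Prior work on privacy mechanism design

In [8], it is shown that perfect privacy gives zero utility for correlated Gaussian pairs when the mechanism sees only the data. In [9], [10], non-zero leakage is studied for continuous RVs, with mechanisms restricted to additive Gaussian noise and possibly quantization. For invertible finite leakage matrices, [11] obtains small-leakage designs from a singular value decomposition. To our knowledge, the small-leakage order over all mechanisms has not been determined for a Gaussian triple.

Several of our tools come from other problems. Hermite perturbations are used in [12] to outperform Gaussian inputs in networks. Bounded perturbations by dilated Hermite functions, and the diagonalization in Lemma 3(a), appear in statistical lower bounds [13], [14]. Bounding the local mass of a positive measure by testing it against squared polynomials is the classical Christoffel function argument [15]. Related deconvolution bounds, with logarithmic rates in Kolmogorov–Smirnov distance, are given in [16].

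The upper bound in Theorem 2 is a direct consequence of Costa's inequality [17], and bounds of this kind are familiar from Gaussian key agreement [18]. The design that attains it is related to on-off signaling [19].

### C. Contributions

Our main contribution is the exponent $\gamma$, together with a converse that covers all encoders of $X$. The paper is organized as follows.

- In Section II, we recall facts on Hermite functions and compute how the two Gaussian channels act on one common basis.
- In Section III, we state the problem and show why the standard designs have linear utility.
- In Section IV, we determine the exponent at fixed rate (Theorem 1) and the first-order utility when $r\to0$ and $\epsilon\ge r^{1+o(1)}$ (Theorem 2). We then compare exponents numerically.

Section V concludes the paper, and the appendices complete the proofs.

## II. Preliminaries and Background

Logarithms are natural. Fix $0<\alpha<\beta<1$. The letter $C$ denotes positive constants that depend only on $(\alpha,\beta)$ and may change from line to line. Define $\lambda$, $b$, $\tau$ and $\gamma$ by
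$$\lambda=\sqrt{1-\alpha^2},\qquad \tanh\frac b2=\frac{1-\alpha}{\lambda},\qquad \tanh\frac\tau2=\frac{1-\beta}{\lambda},\qquad \gamma=\frac\tau b .\tag{1}$$
Then $0<\gamma<1$, $\tanh(b/2)=\lambda/(1+\alpha)$, $\tanh b=\lambda$ and $\cosh b=1/\alpha$.

We write $\phi$ for both the standard normal density and the corresponding measure, and $\|\cdot\|_p$ for the norm of $L^p(\phi)$. For $0<a<1$ and a finite signed measure $\nu$, let
$$p_a(x,z)=\frac1{\sqrt{1-a}}\exp\Big(\frac{x^2}2-\frac{(x-\sqrt a z)^2}{2(1-a)}\Big),\qquad U_a\nu(z)=\int p_a(x,z)\,\nu(dx).$$
The kernel $p_a$ is symmetric, and $U_a\phi=1$. If $V\sim Q$ and $N\sim\phi$ are independent, then $U_aQ$ is the density of $\sqrt aV+\sqrt{1-a}N$ with respect to $\phi$. A Gaussian integral gives, for $a\in\{\alpha,\beta\}$ and $0\le\sigma\le1$,
$$\phi(x)\,\|p_a(x,\cdot)\|_{1+\sigma}\le C\exp\Big(-\frac{x^2}{2(1+\sigma a)}\Big).\tag{2}$$

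Let $\ell(h)=(1+h)\ln(1+h)-h$ and $\omega(h)=\min\{h^2,|h|\}$. For $h\ge-1$,
$$\tfrac13\omega(h)\le\ell(h)\le\min\{h^2,\ h\ln(1+h)\}.\tag{3}$$
For a function $h$, put $\Phi(h)=\int\omega(h)\,d\phi$. Then
$$\Phi\Big(\sum_{i=1}^nh_i\Big)\le n^2\sum_{i=1}^n\Phi(h_i),\qquad \Phi(h)\le\|h\|_{1+\sigma}^{1+\sigma}\quad(0\le\sigma\le1).\tag{4}$$

Let $\mathrm{He}_j$ be the Hermite polynomials, with $\mathrm{He}_0=1$, $\mathrm{He}_1(y)=y$ and $\mathrm{He}_{j+1}=y\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. Put $\mathrm{he}_j=\mathrm{He}_j/\sqrt{j!}$ and
$$\psi_j(x)=(\pi\lambda)^{-1/4}\,\mathrm{he}_j\big(x\sqrt{2/\lambda}\big)\,e^{-x^2/(2\lambda)}.$$

**Lemma 1** (Hermite functions [20, Ch. 1], [21]). *We have $|\mathrm{he}_j(y)|\le e^{y^2/4}$. The $\psi_j$ form an orthonormal basis of $L^2(dx)$, and $\int x^2\psi_j^2\,dx=\lambda(j+\frac12)$. The coefficients of a Schwartz function in this basis decay faster than any power of $j$. For $u>0$, Mehler's formula holds:*
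$$\sum_{j\ge0}e^{-2uj}\psi_j(x)\psi_j(x')=\frac{\exp\big(-\frac{(x+x')^2}{4\lambda}\tanh u-\frac{(x-x')^2}{4\lambda}\coth u\big)}{\sqrt{\pi\lambda(1-e^{-4u})}}.\tag{5}$$

In particular, $|\psi_j|\le(\pi\lambda)^{-1/4}$, and the Cauchy–Schwarz inequality gives $\int|\psi_j|\,dx\le C\sqrt{1+j}$.

**Lemma 2** (Costa [17]). *Let $V\in\mathbb R^n$ have finite second moment and finite differential entropy $h(V)$, and let $N$ be an independent standard Gaussian vector. Then $\exp\big(\frac2nh(V+\sqrt tN)\big)$ is concave in $t\ge0$.*

The dilation $\lambda$ makes the channel to $S$ diagonal in the basis $(\psi_j)$. The channel to $T$ is not diagonal in this basis, but its diagonal entries can be computed.

**Lemma 3.** *Let $f$ be the sum of a finite signed measure and a signed measure with bounded density. Put $f_j=\int\psi_j\,df$, and write $\phi f$ for the measure $\phi(x)f(dx)$. Then:*

*(a) $\|U_\alpha(\phi f)\|_2^2=C_0\sum_je^{-bj}f_j^2$, where $C_0>0$ depends only on $\alpha$.*

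*(b) $C^{-1}(1+j)^{-1/2}e^{-\tau j}\le\|U_\beta(\phi\psi_j)\|_2^2\le Ce^{-\tau j}$.*

*(c) $\|U_\beta(\phi f)\|_2\le C\sum_je^{-\tau j/2}|f_j|$.*

*Proof.* We have $\|U_a(\phi f)\|_2^2=\iint\kappa_a(x,x')\,f(dx)f(dx')$, where $\kappa_a$ is the standard bivariate normal density with correlation $a$:
$$\kappa_a(x,x')\propto\exp\Big(-\frac{(x+x')^2}{4(1+a)}-\frac{(x-x')^2}{4(1-a)}\Big).$$
By (1), $\kappa_\alpha$ is a multiple of (5) at $u=b/2$. Termwise integration gives (a).

For (b), let $w_j=\|U_\beta(\phi\psi_j)\|_2^2$ and $z=e^{-2u}$. Multiply (5) by $\kappa_\beta$ and integrate in the coordinates $x\pm x'$. This gives
$$\sum_jw_jz^j=C\Big[\Big(\frac{1-z}{1-\beta}+\frac{1+z}\lambda\Big)\Big(\frac{1+z}{1+\beta}+\frac{1-z}\lambda\Big)\Big]^{-1/2}=\frac{w_0}{\sqrt{(1-z_1z)(1-z_2z)}},$$
where
$$z_1=\frac{\lambda-(1-\beta)}{\lambda+(1-\beta)}=e^{-\tau},\qquad z_2=\frac{1+\beta-\lambda}{1+\beta+\lambda}.$$
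Since $\lambda^2>1-\beta^2$, we have $0<z_2<z_1$. The coefficients of this series are nondecreasing in $z_2\ge0$. Replacing $z_2$ by $0$ and by $z_1$ yields $w_0\binom{2j}j4^{-j}z_1^j\le w_j\le w_0z_1^j$, which proves (b).

For (c), fix $t$. The Schwartz function $\phi(\cdot)p_\beta(\cdot,t)$ has coefficients $U_\beta(\phi\psi_j)(t)$, and its expansion converges uniformly and in $L^1(dx)$. Integrating against $f$ gives $U_\beta(\phi f)(t)=\sum_jf_jU_\beta(\phi\psi_j)(t)$. Minkowski's inequality and (b) complete the proof. ∎

## III. Problem Formulation

Let $(S,X,T)$ be jointly Gaussian scalar RVs. After standardizing and changing signs if necessary, we can write
$$S=\sqrt\alpha\,X+\sqrt{1-\alpha}\,N_1,\qquad T=\sqrt\beta\,X+\sqrt{1-\beta}\,N_2.\tag{6}$$
Here $X$, $N_1$ and $N_2$ are standard normal, and $(N_1,N_2)$ is independent of $X$. The representation $Y$ takes values in any standard Borel space and is produced from $X$ alone. The design problem is
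$$g^r_\epsilon=\sup_{\substack{P_{Y|X}:\ (S,T)-X-Y,\\ I(Y;S)\le\epsilon,\ I(Y;X)\le r}}I(Y;T).\tag{7}$$
This is the problem of [1] under the Markov chain of [1, Example 1]. Its value does not depend on the correlation of $N_1$ and $N_2$.

Let $Q_y$ be the law of $X$ given $Y=y$. Then $\mathbb E\,Q_Y=\phi$, and
$$I(Y;S)=\mathbb E\int\ell(U_\alpha Q_Y-1)\,d\phi,\qquad I(Y;T)=\mathbb E\int\ell(U_\beta Q_Y-1)\,d\phi.\tag{8}$$

**Remark 1.** We assume $0<\alpha<\beta<1$ throughout. If $\beta\le\alpha$, the channel to $T$ is a degraded version of the channel to $S$, and hence $g^r_\epsilon\le\epsilon$.

Next, we give two cases in which the utility is at most linear in the leakage.

**Example 1.** First, suppose that the alphabets are finite and $P_{S|X}$ is invertible. Then $P_{T|Y=y}-P_T$ is a fixed linear image of $P_{S|Y=y}-P_S$. Bounding the utility by the $\chi^2$-divergence and using Pinsker's inequality for the leakage gives $I(Y;T)=O(I(Y;S))$, uniformly over encoders of $X$.

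Second, consider (6) and let $Y$ be $X$ plus independent Gaussian noise. If $v$ is the squared correlation of $X$ and $Y$, then
$$I(Y;T)=-\tfrac12\ln(1-\beta v)\le\frac{\beta v}{2(1-\beta)}\le\frac{\beta}{\alpha(1-\beta)}\,I(Y;S).$$
The randomization used in [1], which erases the output with some probability, multiplies both sides by the same factor. It therefore cannot improve the order.

## IV. Main Results

In this section, we first let the leakage vanish at a fixed rate. We then let the rate and the leakage vanish together.

**Theorem 1.** *Consider (6) with $0<\alpha<\beta<1$, and let $\gamma$ be given by (1). There is a constant $C=C(\alpha,\beta)$ such that, for all $0<r\le\infty$ and $0<\epsilon\le\min\{r,1/e\}$,*
$$\frac{\min\{r,1\}^{1-\gamma}}{C\sqrt L}\,\epsilon^\gamma\ \le\ g^r_\epsilon\ \le\ CL^C\epsilon^\gamma,\qquad L=\ln\frac1\epsilon .$$
*The lower bound is achieved by a binary $Y$.*

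*Proof of the lower bound.* Let $r_0=\min\{r,1\}$. For odd $j$, define $Y\in\{-1,1\}$ by
$$P_{Y|X}(y|x)=\tfrac12\big(1+y\sqrt{r_0}\,(\pi\lambda)^{1/4}\psi_j(x)\big).\tag{9}$$
This is a channel by Lemma 1. Since $\psi_j$ is odd, $Y$ is uniform, and the posterior densities with respect to $\phi$ differ from $1$ by at most $\sqrt{r_0}\le1$. By (3), (8) and Lemma 3,
$$I(Y;X)\le r_0,\qquad I(Y;S)\le Cr_0e^{-bj},\qquad I(Y;T)\ge\frac{r_0e^{-\tau j}}{C\sqrt{1+j}}.$$
Take the least odd $j$ for which the bound on $I(Y;S)$ is at most $\epsilon$. Then $j\le CL$ and $e^{-bj}\ge\epsilon/(Cr_0)$. The lower bound follows from $e^{-\tau j}=(e^{-bj})^\gamma$. ∎

*Sketch of proof of the upper bound:* The complete proof is in Appendix A. The difficulty is that a posterior $Q_y$ can be singular, or much heavier than $\phi$ in the tails.

We show that small leakage controls the low-order Hermite coefficients of a truncated posterior. Since the posterior is a positive measure, these coefficients also control its local mass. Together, these facts bound the contribution of its central part. Each remaining piece is bounded in a norm $L^{1+\sigma}$, with $\sigma$ chosen according to its position. The resulting inequality can be averaged over $y$ by Hölder's inequality, using $\mathbb E\,Q_Y=\phi$. ∎

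Since $I(Y;T)\le I(X;T)<\infty$, Theorem 1 gives a reverse data processing inequality.

**Corollary 1.** *In the setting of Theorem 1, if $0<\kappa<\gamma$, there is a finite $K$ such that $I(Y;T)\le K\,I(Y;S)^\kappa$ for every $Y$ with $(S,T)-X-Y$. If $\kappa>\gamma$, there is no such $K$, even for binary $Y$.*

**Remark 2.** Two simpler features suggest other exponents. The bias $\sin(\zeta x)$ gives leakage of order $e^{-(1-\alpha)\zeta^2}$ and utility of order $e^{-(1-\beta)\zeta^2}$ as $\zeta\to\infty$. Its exponent $(1-\beta)/(1-\alpha)$ is larger than $\gamma$, by strict convexity of $\operatorname{artanh}$ on $[0,1)$, so this design is suboptimal.

The polynomials $\mathrm{he}_j$ are singular functions of both channels, with squared singular values $\alpha^j$ and $\beta^j$. They suggest the exponent $\ln\beta/\ln\alpha$. However, they are unbounded and cannot serve as the bias in (9).

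A fixed positive rate does not affect the exponent. The next result shows how the two constraints interact when both are small.

**Theorem 2.** *Consider (6) with $0<\alpha<\beta<1$. For all finite $r,\epsilon\ge0$,*
$$g^r_\epsilon\le G(r,\epsilon):=\min\Big\{\beta r,\ \frac{(\beta-\alpha)r+(1-\beta)\epsilon}{1-\alpha}\Big\}.\tag{10}$$
*Let $r\to0$ and $\epsilon=\epsilon(r)\ge r^{1+o(1)}$, meaning that for every $\eta>0$ we have $\epsilon\ge r^{1+\eta}$ for all small $r$. Then $g^r_\epsilon/G(r,\epsilon)\to1$, and binary representations achieve this limit.*

*Sketch of proof:* The complete proof is in Appendix B. The upper bound follows from Lemma 2. For achievability, the encoder sets $Y=1$ whenever $X$ exceeds a high threshold, and it adds random false alarms. Their frequency can be tuned so that they mask the threshold event from $S$, but not from $T$. ∎

**Remark 3.** For instance, if $\epsilon=r/\ln(1/r)$, then $g^r_\epsilon\sim\frac{\beta-\alpha}{1-\alpha}r$, whereas the additive designs of Example 1 give $o(r)$. Some lower bound on $\epsilon$ is necessary, since Theorem 1 gives $g^r_\epsilon=o(r)$ when $\epsilon=r^K$ with $K>1/\gamma$.

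**Remark 4.** The proof of (10) works in every dimension. An encoder of $n$ i.i.d. samples with budgets $(nr,n\epsilon)$ therefore has utility at most $nG(r,\epsilon)$. In the regime of Theorem 2, block coding gives no first-order gain over encoding each sample separately.

**Example 2.** The table compares $\gamma$ with the exponents in Remark 2. A smaller exponent means a larger utility, and additive Gaussian noise has exponent $1$ in every row.

| $\alpha$ | $\beta$ | Sinusoidal bias | Optimal $\gamma$ | $\ln\beta/\ln\alpha$ (not achievable) |
|---|---|---|---|---|
| 0.6 | 0.8 | 0.500 | 0.465 | 0.437 |
| 0.1 | 0.5 | 0.556 | 0.369 | 0.301 |
| 0.1 | 0.9 | 0.111 | 0.067 | 0.046 |

In the first row, $\gamma=\ln(5/3)/\ln3$.

## V. Conclusion

We studied fair representations produced from scalar Gaussian data that is more correlated with the task than with the sensitive attribute. Perfect parity gives zero utility. At any fixed positive rate, leakage $\epsilon$ recovers utility $\epsilon^\gamma$ up to logarithmic factors, with an explicit $\gamma<1$. We also found the first-order utility when $r\to0$ and $\epsilon\ge r^{1+o(1)}$. A single output bit suffices in both regimes.

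We have not determined the exact logarithmic factor in Theorem 1, the utility when $\epsilon=r^K$ for fixed $K>1$, or the exponent for Gaussian vectors.

## Appendix A

*Proof of the upper bound in Theorem 1.* We first prove two elementary lemmas.

**Lemma 4.** *Let $y,u\ge0$, $m=y^2/(4\cosh^2u)$ and $n=\lfloor m\rfloor$. Then*
$$\mathrm{he}_n(y)^2e^{-y^2/2}\ge\frac{1}{e(1+y)^2}\exp\Big(2mu-\frac{y^2}2\tanh u\Big).$$

*Proof.* The case $y=0$ is immediate. For $0<i\le m$, let $\vartheta(i)=\operatorname{arcosh}(y/(2\sqrt i))$, and let
$$\rho_i=\tfrac12\big(y+\sqrt{y^2-4i}\big)=\sqrt i\,e^{\vartheta(i)}.$$
The ratios $R_i=\mathrm{He}_i(y)/\mathrm{He}_{i-1}(y)$ satisfy $R_1=y$ and $R_{i+1}=y-i/R_i$. Since $y-i/\rho_i=\rho_i$ and $\rho_i$ decreases, induction gives $R_i\ge\rho_i$ for $1\le i\le n$. As $\vartheta$ is nonnegative and decreasing,
$$\ln\mathrm{he}_n(y)\ge\sum_{i=1}^n\vartheta(i)\ge\int_0^m\vartheta(i)\,di-\int_0^1\ln\frac{1+y}{\sqrt i}\,di .$$
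The first integral equals $mu+\frac{y^2}4(1-\tanh u)$, and the second equals $\ln(1+y)+\frac12$. ∎

For $k>0$ and $\xi\ge0$, define
$$\Lambda(\xi)=\max_{0\le u\le b/2}(\xi\tanh u-ku).\tag{11}$$
This function is nonnegative, convex and $1$-Lipschitz. Its maximizer $u(\xi)$ equals $0$ for $\xi\le k$, equals $b/2$ for $\xi\ge k\cosh^2(b/2)$, and solves $k\cosh^2u=\xi$ in between. Also put
$$w=\frac\tau2,\qquad \xi_0=k\cosh^2w,\qquad A(\sigma)=\lambda\,\frac{1+\sigma}{1+\sigma\beta}.$$

**Lemma 5.** *(a) For every $\xi\ge\xi_0$, there is $\sigma\in[0,1]$ such that $\xi A(\sigma)\ge\tau k+(\sigma+\gamma)\Lambda(\xi)$.*

*(b) For every $t\in[0,1]$,*
$$\frac{1+\gamma t}{1+\gamma t\beta}\ge\gamma\,\frac{1+t}{1+t\alpha}.$$

*Proof.* We first show that
$$A(\sigma)\ge(\sigma+\gamma)\tanh\frac\tau{\sigma+\gamma}\qquad(\gamma\le\sigma\le1).\tag{12}$$
Put $u=\tau/(\sigma+\gamma)$ and $F(v)=v\coth v$. By (1), inequality (12) is equivalent to
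$$\frac{F(u)}\tau\ge\frac1{A(\sigma)}=\coth b-\frac\sigma{1+\sigma}\tanh w .$$
The function $F$ is convex on $(0,\infty)$. Moreover, $F'(w)\ge\frac12\tanh w$. Indeed, this is equivalent to $\sinh w+\frac12\sinh^3w\ge w\cosh w$, which follows by differentiating both sides. We also have
$$\frac{u-w}\tau=\frac1{\sigma+\gamma}-\frac12\ge\frac{1-\sigma}{2\sigma}\ge\frac{1-\sigma}{1+\sigma}.$$
The tangent line of $F$ at $w$ therefore gives
$$\frac{F(u)}\tau\ge\frac12\coth w+\frac{1-\sigma}{2(1+\sigma)}\tanh w=\coth\tau-\frac\sigma{1+\sigma}\tanh w .$$
Since $\tau<b$, this proves (12).

For (a), suppose first that $u(\xi)\ge\tau/(1+\gamma)$. Take $\sigma=\tau/u(\xi)-\gamma\in[\gamma,1]$. The terms containing $k$ cancel, and the claim reduces to (12).

The remaining $\xi$ lie in the interval $[\xi_0,\ k\cosh^2(\tau/(1+\gamma))]$, where we take $\sigma=1$. The function $\xi A(1)-\tau k-(1+\gamma)\Lambda(\xi)$ is concave, and it is nonnegative at the right endpoint by the previous case. Since $A(1)=2\lambda/(1+\beta)\ge2\tanh w$, at the left endpoint we have
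$$\xi_0A(1)-\tau k\ge2\Lambda(\xi_0)\ge(1+\gamma)\Lambda(\xi_0).$$
This proves (a).

Claim (b) says that
$$P(t)=(1-\gamma)+(\alpha-\gamma^2\beta)t+\gamma(\alpha-\gamma\beta)t^2\ge0 .$$
If $\alpha\ge\gamma\beta$, all coefficients are nonnegative. Otherwise $P$ is concave, $P(0)>0$, and $P(1)\ge0$ by (12) with $\sigma=\gamma$. ∎

In the rest of this appendix, $F_1\lesssim F_2$ means $F_1\le CL^CF_2$. The main step is the following inequality for a single posterior.

**Lemma 6.** *Let $\epsilon\le D\le1/e$, and let $Q$ be a probability measure with $\Phi(U_\alpha Q-1)\le D$. Put $\mu(dx)=Q(dx)/\phi(x)$ and $W=\mu\{x^2\le2L\}$. Then*
$$\Phi(U_\beta Q-1)\lesssim D^\gamma(1+W)^{1-\gamma}+Q\{x^2>2L\}.\tag{13}$$

*Proof.* Define $k$ by $D=e^{-bk}$, use this $k$ in (11), and write $\xi=x^2/(2\lambda)$. Set
$$s_1=\sqrt{2bk},\qquad x_0=\sqrt{2\lambda\xi_0},\qquad x_1=\frac{1+\alpha}{2\sqrt\alpha}\,s_1,\qquad x_2=\frac{s_1}{\sqrt\alpha}.$$
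Then $2\le s_1^2\le2L$, $\phi(s_1)=D/\sqrt{2\pi}$ and $\phi\{|s|\ge s_1\}\le D$. Moreover, $x_0\le x_1\le x_2\le C\sqrt L$, where the first inequality follows from
$$x_0^2\le2\lambda k\cosh^2\frac b2=\frac{k(1+\alpha)^2}\alpha\tanh\frac b2\le x_1^2 .$$

**Step 1: an $L^2$ bound after truncation.** Since $1+h\le2+\omega(h)$, every Borel set $E$ satisfies
$$\int_EU_\alpha Q\,d\phi\le2\phi(E)+D.\tag{14}$$
The density $q=\phi\,U_\alpha Q$ is a mixture of Gaussian densities with variance $1-\alpha$. Hence
$$q(s+v)+q(s-v)\ge2e^{-v^2/(2(1-\alpha))}q(s).$$
Averaging over $0\le v\le1/s_1$ and using (14) gives $q(s)\le C(\phi(s)+s_1D)$ for $|s|\le s_1$. Therefore
$$U_\alpha Q(s)\lesssim1\qquad(|s|\le s_1).\tag{15}$$
Together with $\Phi(U_\alpha Q-1)\le D$, this yields $\int_{|s|\le s_1}(U_\alpha Q-1)^2d\phi\lesssim D$.

Let $Q_1$, $Q_+$ and $Q_-$ be the restrictions of $Q$ to $\{|x|\le x_1\}$, $\{x>x_1\}$ and $\{x<-x_1\}$. As a function of $s$, $p_\alpha(x,s)\sqrt{\phi(s)}$ is a Gaussian of fixed width centered at $s_1x/x_1$.

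For $x>x_1$, this function increases on $s\le s_1$. Thus (15) gives
$$\int_{|s|\le s_1}(U_\alpha Q_+)^2d\phi\le2s_1\,U_\alpha Q(s_1)^2\,\phi(s_1)\lesssim D.$$
For $|x|\le x_1$ and $s\ge s_1$, it is at most its value at $s_1$ times $e^{-(s-s_1)^2/C}$. Thus
$$\int_{s\ge s_1}(U_\alpha Q_1)^2d\phi\le C\,U_\alpha Q(s_1)^2\,\phi(s_1)\lesssim D.$$
The symmetric bounds hold for $Q_-$ and for $s\le-s_1$. Combining these estimates with $\phi\{|s|\ge s_1\}\le D$, we obtain $\|U_\alpha Q_1-1\|_2^2\lesssim D$.

Let $f=\mu|_{\{|x|\le x_1\}}-dx$, so that $\phi f=Q_1-\phi$. By Lemma 3(a),
$$\sum_je^{-bj}f_j^2\lesssim e^{-bk}.\tag{16}$$

**Step 2: positivity controls the local mass.** We claim that
$$\int_{|x|\le x_1}e^{-\Lambda(\xi)}\,\mu(dx)\lesssim1.\tag{17}$$
Consider $v_n(x)=\mathrm{he}_n(x/\sqrt\lambda)^2e^{-x^2/(2\lambda)}$. It lies in the span of $\psi_0,\dots,\psi_{2n}$. Also, $0\le v_n\le1$ and $\int v_n\,dx=\sqrt{2\pi\lambda}$, so $\int v_n^2\,dx\le C$. By the Cauchy–Schwarz inequality and (16),
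$$\int_{|x|\le x_1}v_n\,d\mu\le C+C\Big(\sum_{j\le2n}f_j^2\Big)^{1/2}\lesssim e^{b(2n-k)^+/2}.\tag{18}$$

For $|x|\le x_1$, apply Lemma 4 with $y=|x|/\sqrt\lambda$ and $u=u(\xi)$. Then $2m=\xi/\cosh^2u$. In each of the three cases following (11), we have $2mu-\frac b2(2m-k)^+=ku$. Since $\lfloor m\rfloor\le m\le CL$, it follows that
$$e^{-\Lambda(\xi)}\lesssim\sum_{n\le CL}v_n(x)\,e^{-b(2n-k)^+/2}.$$
Integrating against the positive measure $\mu$ over $\{|x|\le x_1\}$ and using (18) proves (17).

**Step 3: the central part.** Let $Q_0$ be the restriction of $Q$ to $\{|x|\le x_0\}$, and let $f'=\mu|_{\{|x|\le x_0\}}-dx$. We claim that
$$\|U_\beta Q_0-1\|_2^2\lesssim D^\gamma.\tag{19}$$
For all $j$, we have $|f'_j|\le C(e^{x_0^2/2}+\sqrt{1+j})$. Since $x_0^2\le CL$, we can choose $J\le CL$ such that $\sum_{j>J}e^{-wj}|f'_j|\le C\epsilon$.

For $j\le J$, keep a single term of (5) with $x'=x$ and $u=u(\xi)+1/L$. This gives
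$$|\psi_j(x)|\lesssim e^{ju(\xi)-\xi\tanh u(\xi)}=e^{(j-k)u(\xi)}e^{-\Lambda(\xi)}.\tag{20}$$
Note that $u(\xi)\le w$ for $|x|\le x_0$, and $u(\xi)\ge w$ for $|x|\ge x_0$. If $k\le j\le J$, then (17) and (20) give
$$|f'_j|\le\int_{|x|\le x_0}|\psi_j|\,d\mu+\int|\psi_j|\,dx\lesssim e^{(j-k)w}.$$
If $j<k$ and $j\le J$, then (16), (17) and (20) give
$$|f'_j|\le|f_j|+\int_{x_0<|x|\le x_1}|\psi_j|\,d\mu\lesssim e^{(j-k)b/2}+e^{(j-k)w}\le2e^{(j-k)w}.$$
By Lemma 3(c), $\|U_\beta Q_0-1\|_2\lesssim e^{-kw}+\epsilon\lesssim D^{\gamma/2}$. This proves (19).

**Step 4: the remaining pieces.** Partition $\{x_0<|x|\le\sqrt{2L}\}$ into at most $CL$ intervals, cutting at $\pm x_1$ and $\pm x_2$, so that $x^2$ varies by at most $1$ on each. Let $B$ be one of them. By symmetry, assume that $B\subset(0,\infty)$. Fix $x\in B$ and put $M=\mu(B)\le W$. We claim that some $\sigma\in[0,1]$ satisfies
$$M^{\sigma+\gamma}\exp\Big(-\frac{x^2}2\,\frac{1+\sigma}{1+\sigma\beta}\Big)\lesssim D^\gamma.\tag{21}$$

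If $B\subset(x_0,x_1]$, then $M\lesssim e^{\Lambda(\xi)}$ by (17). The exponential in (21) equals $e^{-\xi A(\sigma)}$, and $D^\gamma=e^{-\tau k}$. Hence (21) follows from Lemma 5(a).

For the other intervals, it suffices to find $t\in[0,1]$ with
$$M^{1+t}\exp\Big(-\frac{x^2}2\,\frac{1+t}{1+t\alpha}\Big)\lesssim D.\tag{22}$$
Indeed, raising (22) to the power $\gamma$ and using Lemma 5(b) gives (21) with $\sigma=\gamma t$.

If $B\subset(x_1,x_2]$, write $x=\frac{s_1(1+t\alpha)}{\sqrt\alpha(1+t)}$ with $t\in[0,1]$. The quantity $(x-\sqrt\alpha s_1)^2$ varies by at most $1$ on $B$. Thus (15) at $s=s_1$ gives
$$M\lesssim\exp\Big(\frac{(x-\sqrt\alpha s_1)^2}{2(1-\alpha)}\Big).$$
Now (22) follows from the identity
$$(1+t)\frac{(x-\sqrt\alpha s_1)^2}{2(1-\alpha)}=\frac{x^2}2\,\frac{1+t}{1+t\alpha}-\frac{s_1^2}2 .$$

If $B\subset(x_2,\infty)$, then for every $x'\in B$ the law $\mathcal N(\sqrt\alpha x',1-\alpha)$ gives mass at least $1/2$ to $[s_1,\infty)$. By (14), $Q(B)\le6D$, which gives (22) with $t=0$. This proves (21) in all cases.

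By (4), Minkowski's inequality, (2) and (21),
$$\Phi\big(U_\beta(Q|_B)\big)\le CM^{1+\sigma}\exp\Big(-\frac{x^2}2\,\frac{1+\sigma}{1+\sigma\beta}\Big)\lesssim D^\gamma W^{1-\gamma}.\tag{23}$$
Finally, let $Q_\infty$ be the restriction of $Q$ to $\{|x|>\max(x_0,\sqrt{2L})\}$. Then $\Phi(U_\beta Q_\infty)\le Q\{x^2>2L\}$, and
$$U_\beta Q-1=(U_\beta Q_0-1)+\sum_BU_\beta(Q|_B)+U_\beta Q_\infty .$$
Combining (4), (19) and (23) proves (13). ∎

We can now finish the proof of Theorem 1. Let $Y$ be any representation with $(S,T)-X-Y$ and $I(Y;S)\le\epsilon$. Put
$$D_y=\max\{\epsilon,\ \Phi(U_\alpha Q_y-1)\},\qquad h_y=U_\beta Q_y-1,$$
and let $W_y$ be the quantity $W$ of Lemma 6 for $Q_y$. By (3) and (8), $\mathbb E D_Y\le4\epsilon$.

Inequality (13) holds for every $y$. For $D_y\le1/e$ it is Lemma 6, and otherwise it follows from $\Phi(h_y)\le\|h_y\|_1\le2$. Since $\mathbb E\,Q_Y=\phi$, we have $\mathbb EW_Y=2\sqrt{2L}$ and $\mathbb E\,Q_Y\{x^2>2L\}\le\epsilon$. Hölder's inequality gives
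$$\mathbb E\,\Phi(h_Y)\lesssim(\mathbb ED_Y)^\gamma(1+\mathbb EW_Y)^{1-\gamma}+\epsilon\lesssim\epsilon^\gamma .$$

By the symmetry of $p_\beta$, we have $1+h_y(t)\le Ce^{t^2/2}$. Hence (3) gives $\ell(h_y(t))\le C(1+t^2)\,\omega(h_y(t))$. Also, $\mathbb E|h_Y(t)|\le2$ for every $t$. Splitting (8) at $t^2=4L$, we conclude that
$$I(Y;T)\le CL\,\mathbb E\,\Phi(h_Y)+C\int_{t^2>4L}(1+t^2)\,d\phi\lesssim\epsilon^\gamma .\qquad∎$$

## Appendix B

*Proof of Theorem 2.* For the upper bound, let $V\sim Q$ with $D_{\mathrm{KL}}(Q\|\phi)<\infty$, and let $V_a=\sqrt aV+\sqrt{1-a}N$. By Lemma 2,
$$e^{2h(V_a)}=a\,\exp\Big(2h\big(V+\sqrt{(1-a)/a}\,N\big)\Big)$$
is concave in $a\in(0,1]$, since it is the perspective of a concave function along an affine path. Thus $h(V_a)$ is concave. Since $\mathbb EV_a^2$ is affine in $a$, the divergence $\Delta(a)=D_{\mathrm{KL}}(P_{V_a}\|\phi)$ is convex, and it tends to $0$ as $a\to0$. Consequently,
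$$\Delta(\beta)\le\beta\Delta(1),\qquad \Delta(\beta)\le\frac{(\beta-\alpha)\Delta(1)+(1-\beta)\Delta(\alpha)}{1-\alpha}.$$
Taking $Q=Q_y$ and averaging proves (10).

For achievability, fix $\theta\in(0,\beta)$. For a threshold $x_*\to\infty$, put $q=\Pr(X>x_*)$ and $p=q^{1-\theta}$. Let $Y=1$ if $X>x_*$, and otherwise let $Y$ be an independent Bernoulli$(p)$ RV.

Let $Z\in\{S,T,X\}$ have squared correlation $a\in\{\alpha,\beta,1\}$ with $X$, and put $R=\Pr(X>x_*\mid Z)$. Let $\Psi(v)$ be the divergence of Bernoulli$(p+(1-p)v)$ from Bernoulli$(p)$. Then $I(Y;Z)=\mathbb E\Psi(R)-\Psi(q)$. Uniformly in $v\in[0,1]$,
$$\Psi(v)=p\,\ell\Big(\frac{(1-p)v}p\Big)+(1-p)\,\ell(-v)=(1-p)\,v\ln\Big(1+\frac{(1-p)v}p\Big)+O(v).\tag{24}$$
Since $q\le p$, we have $\Psi(q)=O(q)$. Therefore
$$I(Y;Z)=(1-p)\,q\;\mathbb E\Big[\ln\Big(1+\frac{(1-p)R}p\Big)\,\Big|\,X>x_*\Big]+O(q).$$

Given $X>x_*$, the ratio $Z/x_*$ tends to $\sqrt a$ in probability. The Gaussian tail estimate then gives $\ln R/\ln q\to1-a$ in probability. The logarithm inside the expectation lies between $0$ and $\ln(1/q)$. By bounded convergence,
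$$I(Y;Z)=\big((a-\theta)^++o(1)\big)\,q\ln\frac1q .\tag{25}$$

For $\theta>\alpha$, we need a stronger bound on the leakage. Let $Z=S$ and $0<\sigma\le1$. By (3), (24) and $\ln(1+h)\le h^\sigma/\sigma$, we have $\Psi(v)\le\frac2\sigma v^{1+\sigma}p^{-\sigma}$. By (2) and Minkowski's inequality, $\|R\|_{1+\sigma}\le q^{1/(1+\sigma\alpha)+o(1)}$. Hence
$$I(Y;S)\le q^{\,1+\sigma\left(\frac{1-\alpha}{1+\sigma\alpha}-(1-\theta)\right)+o(1)} .$$
The bracket is positive for small $\sigma$. Thus there is $\eta_0>0$ such that, for all small $q$,
$$I(Y;S)\le q^{1+\eta_0}.\tag{26}$$

It suffices to prove the limit along sequences on which $\epsilon/r\to\delta\in[0,\infty]$. Define $\theta_0\in[0,\alpha]$ by $(\alpha-\theta_0)/(1-\theta_0)=\min\{\delta,\alpha\}$. Then
$$\frac{G(r,\epsilon)}r\to\frac{\beta-\theta_0}{1-\theta_0}.$$
Fix $\theta\in(\theta_0,\beta)$ and $\eta\in(0,1)$, and choose $q\to0$ so that $(1-\theta)q\ln(1/q)=(1-\eta)r$. By (25), the rate constraint holds for small $r$.

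If $\delta>0$, the parity constraint also follows from (25), since $(\alpha-\theta)^+/(1-\theta)<\delta$. If $\delta=0$, then $\theta>\alpha$, and (26) gives $I(Y;S)\le r^{1+\eta_0}\le\epsilon$ for small $r$.

Finally, (25) gives $I(Y;T)/r\to(1-\eta)(\beta-\theta)/(1-\theta)$. Letting $\eta\downarrow0$ and $\theta\downarrow\theta_0$ completes the proof. ∎
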